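\documentclass[11pt,reqno,oneside]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Existence and Nonexistence of Optimal Actuator Locations\\ for Stochastic Heat Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We seek the control region of prescribed measure that minimizes the cost of steering a stochastic heat equation, with a bounded adapted noise coefficient independent of the space variable, to within mean square error $\e$ of a target. For a dense $G_\delta$ set of targets, we prove that an optimal region exists and is unique for every initial state, every volume fraction, and every $\e$ between $0$ and the uncontrolled error $\e_0$. For the zero target, where Yang and Zhong asserted existence for all data, the answer depends on $\e$. For short horizons $T$ and regular initial states with a nondegenerate level set, we find the exact order of the transition. There is a unique optimal region, of class $C^1$, if $0<1-\e/\e_0\le\kappa_0\sqrt T$. There is no optimal measurable region if $1-\e/\e_0\ge\kappa_1\sqrt T$ and $\e$ stays above a fixed positive number. For an arbitrary horizon and nonzero initial state, the zero target has a unique optimal region when $\e$ is slightly below $\e_0$, except for at most countably many volume fractions.
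\end{abstract}

\section{Introduction}

Let $(\Omega,\cF,\{\cF_t\}_{t\ge0},\bP)$ carry a real Brownian motion $w$, and let $\{\cF_t\}$ be its augmented natural filtration. Let $T>0$, and let $D\subset\R^d$ be a bounded connected open set of class $C^2$. We write $A$ for the Dirichlet Laplacian, with domain $\mathcal D(A)=H^2(D)\cap H^1_0(D)$.

We use the Hilbert spaces
\[
K=L^2(\Omega,\cF_T,\bP),\qquad X=L^2(\Omega,\cF_T,\bP;L^2(D))=L^2(D;K),\qquad \cU=L^2_\cF(0,T;L^2(D)),
\]
where the subscript $\cF$ indicates adapted processes. The inner product and norm are written $\la\cdot,\cdot\ra$ and $|\cdot|$ in $K$, and $(\cdot,\cdot)$ and $\|\cdot\|$ in $X$. In particular, $\|\cdot\|$ includes the expectation. We regard $L^2(D)$ as the subspace of deterministic elements of $X$. For a set $G$, $|G|$ is its Lebesgue measure.

The controlled system is
\begin{equation}\label{eq:main}
\begin{cases}
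dy=Ay\,dt+\chi_Gu(t)\,dt+a(t)y\,dw(t),\quad t\in(0,T),\\
y(0)=y_0\in L^2(D),
\end{cases}
\end{equation}
where $G\subset D$ is measurable and $a$ is a real adapted process with $|a(t)|\le\bar a$ for a constant $\bar a$. Given a target $y_1\in X$ and a tolerance $\e>0$, the cost of the minimum norm control is
\begin{equation}\label{eq:N}
N_\e(G)=\inf\{\|u\|_\cU^2\mid \|y(T;G,u)-y_1\|^2\le\e\}.
\end{equation}
Let $\e_0=\|y(T;G,0)-y_1\|^2$ be the error without control. The cost vanishes for all $G$ when $\e\ge\e_0$, so we always assume $0<\e<\e_0$.

For $\alpha\in(0,1)$, let $\cW$ be the family of measurable sets $G\subset D$ with $|G|=\alpha|D|$. The classical optimal actuator location problem asks for $G^*\in\cW$ with
\begin{equation}\label{eq:P}
N_\e(G^*)=\inf_{G\in\cW}N_\e(G).
\end{equation}
We call \eqref{eq:P} \emph{well posed} if it has exactly one solution $G^*$, up to null sets, and every minimizing sequence satisfies $|G_n\triangle G^*|\to0$.

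Yang and Zhong \cite{YZ} studied this problem. They take $y_1=0$, and their Theorem~1.2 asserts that \eqref{eq:P} always has a solution. Their argument determines a relaxed optimal density away from one level set of a switching function, but it does not determine the density on that level set; see Remark~\ref{rem:gap}. We show that the assertion is false in general and that the choice of target matters. Our first result establishes its conclusion, together with uniqueness, for a generic target and with no restriction on the other data.

\begin{theorem}\label{thm:generic}
Fix $D$, $T$ and $a$, and let $Y=X$ or $Y=L^2(D)$. There is a dense $G_\delta$ subset $Y_*$ of $Y$ such that, for each $y_1\in Y_*$, problem \eqref{eq:P} is well posed for all $y_0\in L^2(D)$, all $\alpha\in(0,1)$ and all $\e\in(0,\e_0)$.
\end{theorem}

Earlier work on minimum norm controls mostly concerns relaxed locations. M\"unch and Periago \cite{MP} relaxed the deterministic null control problem in one dimension and studied it numerically. Guo, Xu and Yang \cite{GXY} treated the deterministic relaxed problem in any dimension and noted that classical existence was unknown. The relaxed stochastic null control problem is treated in \cite{YZ16}. Privat, Tr\'elat and Zuazua \cite{PTZ15,PTZ17} obtained unique optimal sets for different, randomized spectral criteria, using analyticity to exclude level sets of positive measure. Shape and topological sensitivities for linear-quadratic costs are developed in \cite{KKS,AW}.

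We next turn to the zero target. Here the problem is well posed on every horizon if the required reduction of the error is small and the volume fraction is not exceptional.

\begin{theorem}\label{thm:anyT}
Fix $D$, $T$ and $a$, and let $y_1=0$ and $y_0\in L^2(D)\setminus\{0\}$. There is a set $\mathcal N\subset(0,1)$, with $\mathcal N\cap(0,\alpha_0]$ finite for every $\alpha_0<1$, such that the following holds. For each $\alpha\in(0,1)\setminus\mathcal N$ there is $\delta_0\in(0,1)$ such that, if $(1-\delta_0)\e_0\le\e<\e_0$, then \eqref{eq:P} is well posed and its solution is an open set $G^*\Subset D$ with $C^1$ boundary.
\end{theorem}

The restriction on $\e$ cannot be dropped. For short horizons we determine its exact order.

\begin{theorem}\label{thm:sharp}
Let $y_1=0$, and fix $D$, $\alpha\in(0,1)$, $\bar a\ge0$ and $y_0\in\mathcal D(A)$.
\begin{enumerate}
\item[(1)] Suppose that $y_0\in C(\overline D)\cap C^1(D)$ and that, for some $\ell>0$,
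\[
|\{|y_0|>\ell\}|=\alpha|D|\qquad\text{and}\qquad\nabla y_0\ne0\ \text{ on }\{|y_0|=\ell\}.
\]
There are $\kappa_0,T_0>0$ such that, if $T\le T_0$ and
\[
(1-\kappa_0\sqrt T)\,\e_0\le\e<\e_0,
\]
then \eqref{eq:P} is well posed and its solution is an open set $G^*\Subset D$ with $C^1$ boundary.
\item[(2)] Suppose that $|\{y_0\ne0\}|>\alpha|D|$, and let $\e_1>0$. There are $\kappa_1,T_1>0$ such that, if $T\le T_1$ and
\begin{equation}\label{eq:range}
\e_1\le\e\le(1-\kappa_1\sqrt T)\,\e_0,
\end{equation}
then \eqref{eq:P} has no solution.
\end{enumerate}
The constants depend only on $D,\alpha,\bar a,y_0$ and, in (2), on $\e_1$.
\end{theorem}

The hypothesis on $y_0$ in (1) implies the one in (2). Both hold for every $\alpha$ when $D=(0,\pi)$ and $y_0=\sin x$. On any $D$, part (2) applies to the first eigenfunction for every $\alpha$. Since $\e_0\to\|y_0\|^2$ as $T\to0$, it gives nonexistence for each fixed $\e\in(0,\|y_0\|^2)$ and all small $T$. This disproves \cite[Theorem~1.2]{YZ} as stated. We do not identify the best constants $\kappa_0,\kappa_1$, and we do not treat the limit $\e\to0$ at fixed $T$ for the zero target.

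All three theorems come from the study of the switching function $H$, the time average of the second moment of the adjoint state. For Theorem~\ref{thm:generic}, we show that an oscillating perturbation of the target makes the zero set of $\Delta H$ small, and we apply Baire's theorem. Oscillating perturbations of the control, rather than of the target, are used to study optimality conditions in \cite{MN}. For Theorem~\ref{thm:sharp}(2), we find a ball of radius comparable to $\sqrt T$ on which $H$ solves a fourth order equation with a discontinuous absorption term. This forces $H$ to be constant on a smaller ball. The last step is a local form of the compact support phenomenon for higher order equations, studied by Bernis \cite{B} with energy methods.

Section~\ref{sec:2} describes the minimum norm control, and Section~\ref{sec:3} treats the relaxed problem. Section~\ref{sec:4} contains the proofs of Theorems~\ref{thm:generic}, \ref{thm:anyT} and \ref{thm:sharp}(1). Theorem~\ref{thm:sharp}(2) is proved in Section~\ref{sec:5}.

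\section{Description of the minimum norm control}\label{sec:2}

This section and the next put the usual duality and relaxation arguments \cite{FPZ,GXY,YZ} in the form that we need.

Let $S(s)=e^{sA}$ and $\Gamma_s(x)=(4\pi s)^{-d/2}e^{-|x|^2/4s}$. The kernel of $S(s)$ is symmetric and lies between $0$ and $\Gamma_s(x-x')$. The semigroup acts on $X$ and commutes with bounded operators on $K$. We often use the interior estimate
\begin{equation}\label{eq:interior}
|\nabla^lg(s,x)|\le C_l\,r^{-l}\Big(r^{-d-2}\int_{s-r^2}^s\int_{B_r(x)}|g|^2\Big)^{1/2},\qquad l\ge0,
\end{equation}
for solutions of the heat equation in $(s-r^2,s]\times B_r(x)$. It extends to $K$-valued solutions by pairing with unit vectors. If $g$ has zero initial value on a ball, we may apply it there after extending $g$ by zero to negative times.

Put
\[
M=e^{\bar a^2T},\qquad \cE_t=\exp\Big(\int_t^Ta\,dw-\frac12\int_t^Ta^2\,dr\Big).
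\]
Then $\E[\cE_t|\cF_t]=1$ and $1\le\E[\cE_t^2|\cF_t]\le e^{\bar a^2(T-t)}$. For $\theta\in L^\infty(D;[0,1])$, replace $\chi_G$ by $\sqrt\theta$ in \eqref{eq:main}, and let $N_\e(\theta)$ be the corresponding cost \eqref{eq:N}. Variation of constants gives $y(T)-y_1=b+\cL_\theta u$, where
\[
b=\cE_0S(T)y_0-y_1,\qquad \cL_\theta u=\int_0^T\cE_tS(T-t)\sqrt\theta\,u(t)\,dt.
\]
Thus $\e_0=\|b\|^2$. The adjoint operator is $\cL_\theta^*\eta=\sqrt\theta\,z(\cdot;\eta)$, where
\[
z(t;\eta)=S(T-t)\E[\cE_t\eta|\cF_t].
\]
This is the first component of the solution $(z,Z)$ of
\begin{equation}\label{eq:dual}
dz=-(Az+aZ)\,dt+Z\,dw,\qquad z(T)=\eta\in X.
\end{equation}
We recall (see \cite{HP,LZ}) that $z\in C([0,T];X)$ and
\begin{equation}\label{eq:energy}
\sup_t\|z(t)\|^2+\int_0^T\big(\|\nabla z\|^2+\|Z\|^2\big)\,dt\le C\|\eta\|^2 .
\end{equation}

For $0\le s\le T$, define a self-adjoint operator on $K$ by
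\[
R_sk=\cE_{T-s}\,\E[\cE_{T-s}k|\cF_{T-s}].
\]
The conditional Cauchy--Schwarz inequality gives $0\le R_s\le M$. If $k/\cE_{T-s}$ is $\cF_{T-s}$-measurable, then $R_sk=\E[\cE_{T-s}^2|\cF_{T-s}]\,k$. In particular,
\begin{equation}\label{eq:R}
|(R_s-I)k|\le(e^{\bar a^2s}-1)|k|\qquad\text{if $k=\cE_0$, or if $k\in R_rK$ with $r\ge s$.}
\end{equation}
Finally, set
\begin{align*}
\Lambda_\theta\eta&=\frac1T\cL_\theta\cL_\theta^*\eta=\frac1T\int_0^TS(s)\,\theta\,S(s)R_s\eta\,ds,\\
H_\eta(x)&=\frac1T\int_0^T\E\, z(t,x;\eta)^2\,dt=\frac1T\int_0^T\la R_sS(s)\eta(x),S(s)\eta(x)\ra\,ds.
\end{align*}
Then $\Lambda_\theta$ is self-adjoint on $X$, $0\le\Lambda_\theta\le M$, and $(\Lambda_\theta\eta,\eta)=\int_D\theta H_\eta$.

\begin{lemma}\label{lem:Lambda}
The map $\theta\mapsto\Lambda_\theta$ is continuous from $L^\infty(D;[0,1])$, with the weak$^*$ topology, to the operator norm. If $\theta\ne0$, then $\Lambda_\theta$ is injective.
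\end{lemma}

\begin{proof}
Let $\theta_n\to\theta$ weakly$^*$. For $s>0$ the operator $S(s)$ is compact on $L^2(D)$, so $S(s)(\theta_n-\theta)S(s)\to0$ in norm. This operator has the same norm on $X$ as on $L^2(D)$. Dominated convergence gives the first claim.

If $\Lambda_\theta\eta=0$, then $z(t;\eta)$ vanishes on $\{\theta>0\}$, almost surely for almost every $t$. For $t<T$ it is real analytic in $x\in D$, so it vanishes on $D$. By continuity in time, $\eta=0$.
\end{proof}

For $\mu>0$ define
\[
\cJ(\theta,\mu)=\mu\big((I+\mu\Lambda_\theta)^{-1}b,b\big)-\mu\e .
\]

\begin{lemma}\label{lem:control}
Let $\theta\ne0$. There is a unique pair $(\lambda,\xi)\in(0,\infty)\times X$ such that
\begin{equation}\label{eq:state}
\xi+\lambda\Lambda_\theta\xi=b,\qquad\|\xi\|^2=\e .
\end{equation}
The minimum norm control is $u^*=-(\lambda/T)\sqrt\theta\,z(\cdot;\xi)$, and
\begin{equation}\label{eq:value}
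TN_\e(\theta)=\cJ(\theta,\lambda)=\max_{\mu>0}\cJ(\theta,\mu).
\end{equation}
The quantities $\lambda$, $\xi$ and $N_\e(\theta)$ depend continuously on $\theta\ne0$ for the weak$^*$ topology.
\end{lemma}

\begin{proof}
By injectivity and the spectral theorem, $\|(I+\mu\Lambda_\theta)^{-1}b\|^2$ decreases strictly from $\e_0$ to $0$ as $\mu$ goes from $0$ to $\infty$. It is jointly continuous in $(\theta,\mu)$ by Lemma~\ref{lem:Lambda}. This gives existence, uniqueness and continuity of $(\lambda,\xi)$.

The strictly convex functional $T\|u\|_\cU^2+\mu(\|b+\cL_\theta u\|^2-\e)$ has its critical point at
\[
u=-(\mu/T)\cL_\theta^*(I+\mu\Lambda_\theta)^{-1}b.
\]
At that point $b+\cL_\theta u=(I+\mu\Lambda_\theta)^{-1}b$, and the value is $\cJ(\theta,\mu)$. Hence $T\|u\|_\cU^2\ge\cJ(\theta,\mu)$ whenever $\|b+\cL_\theta u\|^2\le\e$. Equality holds for $\mu=\lambda$ and $u=u^*$.
\end{proof}

\section{The relaxed actuator location problem}\label{sec:3}

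Let
\[
\Theta=\Big\{\theta\in L^\infty(D;[0,1])\ \Big|\ \int_D\theta=\alpha|D|\Big\}.
\]
This set is weak$^*$ compact, and $\{\chi_G\mid G\in\cW\}$ is weak$^*$ dense in it. By Lemma~\ref{lem:control},
\begin{equation}\label{eq:nogap}
\inf_{G\in\cW}N_\e(G)=\min_{\theta\in\Theta}N_\e(\theta).
\end{equation}
We call a minimizer on the right an \emph{optimal density}. So $G$ solves \eqref{eq:P} if and only if $\chi_G$ is an optimal density.

To an optimal density $\theta$ we attach the pair $(\lambda,\xi)$ of \eqref{eq:state}, the switching function $H=H_\xi$, and a level $c\ge0$ such that
\begin{equation}\label{eq:level}
|\{H>c\}|\le\alpha|D|\le|\{H\ge c\}|.
\end{equation}

\begin{lemma}\label{lem:opt}
Let $\theta$ be an optimal density.
\begin{enumerate}
\item[(1)] Every optimal density, including $\theta$, maximizes $\theta'\mapsto\int_D\theta'H$ over $\Theta$. In particular,
\begin{equation}\label{eq:bathtub}
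\theta=1\ \text{ a.e. on }\{H>c\},\qquad\theta=0\ \text{ a.e. on }\{H<c\}.
\end{equation}
\item[(2)] If $|\{H=c\}|=0$, then \eqref{eq:P} is well posed and $G^*=\{H>c\}$.
\item[(3)] If $y_1=0$ and $\delta=1-\e/\e_0$, then
\begin{equation}\label{eq:lambda}
\frac{\delta}{2M}\le\lambda\le\frac{M\|y_0\|^2\e_0}{2\alpha\e^2}\,\delta .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\theta'\in\Theta$, put $\theta_t=\theta+t(\theta'-\theta)$ for $0<t<1$, and let $(\lambda_t,\xi_t)$ be the pair of $\theta_t$. By \eqref{eq:value} and the resolvent identity,
\[
0\le\cJ(\theta_t,\lambda_t)-\cJ(\theta,\lambda_t)
=-t\lambda_t^2\big((\Lambda_{\theta'}-\Lambda_\theta)\xi_t,(I+\lambda_t\Lambda_\theta)^{-1}b\big).
\]
Dividing by $t$ and letting $t\to0$ gives $\int(\theta'-\theta)H\le0$. Next,
\[
\big((I+\lambda\Lambda_{\theta'})^{-1}b,b\big)\ge2(b,\xi)-\|\xi\|^2-\lambda\int_D\theta'H,
\]
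with equality for $\theta'=\theta$. Therefore $TN_\e(\theta')\ge TN_\e(\theta)+\lambda^2\int(\theta-\theta')H$, and every optimal $\theta'$ is a maximizer too. Since $\int\theta'H=c\alpha|D|+\int\theta'(H-c)$, condition \eqref{eq:level} shows that the maximizers are exactly the elements of $\Theta$ that satisfy \eqref{eq:bathtub}.

(2) By (1), the only optimal density is $\chi_{G^*}$. For a minimizing sequence we then have $\chi_{G_n}\to\chi_{G^*}$ weakly$^*$, and $|G_n\triangle G^*|=2\alpha|D|-2\int\chi_{G_n}\chi_{G^*}\to0$.

(3) From $\|b\|\le(1+\lambda M)\|\xi\|$ we get $\lambda M\ge(1-\delta)^{-1/2}-1\ge\delta/2$. Let $y^0$ be the uncontrolled state, so that $\|y^0(t)\|^2\le M\|y_0\|^2$. For every $t$ we have $\e\le(b,\xi)=(y^0(t),z(t;\xi))$. Squaring and averaging in $t$ gives $\e^2\le M\|y_0\|^2\int H$. By \eqref{eq:state} and by (1) with $\theta'\equiv\alpha$,
\[
\e_0-\e\ge2\lambda\int_D\theta H\ge2\lambda\alpha\int_DH.
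\]
The upper bound follows.
\end{proof}

\begin{remark}\label{rem:gap}
Section~4 of \cite{YZ} establishes \eqref{eq:bathtub} and then concludes that $\theta$ is an indicator function on $\{H=c\}$ as well. It is true that some indicator function maximizes $\int\theta'H$. However, its own switching function need not be $H$, so it need not be optimal. In Section~\ref{sec:5}, the set $\{H=c\}$ contains a ball on which $0<\theta<1$.
\end{remark}

\section{Existence and uniqueness of the classical optimal location}\label{sec:4}

We begin with generic targets. For $\eta\in X$, with $(z,Z)$ as in \eqref{eq:dual}, define the function of $x$
\[
Q(\eta)=\E\,z(0)^2-\E\,\eta^2+\E\int_0^T\big(2\,\nabla z\cdot\nabla z+Z^2-2azZ\big)\,dt .
\]
By \eqref{eq:energy}, $Q$ is a bounded quadratic map from $X$ to $L^1(D)$. In particular, it is uniformly continuous on bounded sets.

\begin{lemma}\label{lem:Q}
We have $T\Delta H_\eta=Q(\eta)$ in the sense of distributions. If $Q(\eta)\ne0$ a.e., then every level set of $H_\eta$ has measure zero.
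\end{lemma}

\begin{proof}
Let $\varphi\in C_c^\infty(D)$. It\^o's formula for $\int_D\varphi z^2$ gives
\[
\E\int_D\varphi\,(\eta^2-z(0)^2)=\E\int_0^T\!\!\int_D\big(2\nabla z\cdot\nabla(\varphi z)-2a\varphi zZ+\varphi Z^2\big).
\]
Since $\int_D2z\nabla z\cdot\nabla\varphi=-\int_Dz^2\Delta\varphi$, this is the first claim. For the second, we use the following fact: if $f$ and $\Delta f$ belong to $L^1_{\rm loc}$, then $\Delta f=0$ a.e. on each level set of $f$. For $d\ge2$ this is contained in \cite[Theorem~1.1]{APR}. For $d=1$ it is a standard property of $W^{2,1}_{\rm loc}$ functions.
\end{proof}

\begin{lemma}\label{lem:osc}
Let $\psi_j(x)=\sin(jx_1)$, $\eta\in X$ and $r>0$. As $j\to\infty$,
\[
Q(\eta+r\psi_j)-\big[Q(\eta)-2r\,(\E\eta)\sin(jx_1)+r^2\cos(2jx_1)\big]\to0\quad\text{in }L^1(D).
\]
\end{lemma}

\begin{proof}
Put $p_j(s)=S(s)\psi_j$. The solution of \eqref{eq:dual} with terminal value $\psi_j$ is $(p_j(T-t),0)$. Since $\psi_j\to0$ weakly, $p_j(s)\to0$ in $L^2(D)$ for each $s>0$, and $p_j\to0$ in $L^2((0,T)\times D)$. By the energy identity, $\nabla p_j$ is bounded in $L^2((0,T)\times D)$ and tends to zero in $L^2((\sigma,T)\times D)$ for each $\sigma>0$. Splitting the time integral at $s=\sigma$, we see that the mixed gradient term in $Q(\eta+r\psi_j)$ tends to zero in $L^1(D)$. Hence, in $L^1(D)$,
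\[
Q(\eta+r\psi_j)=Q(\eta)-2r(\E\eta)\psi_j+r^2\Big(2\int_0^T|\nabla p_j|^2ds-\psi_j^2\Big)+o(1).
\]
Let $\varphi\in C_c^\infty(D)$ and $g_j=\varphi e^{-j^2s}\psi_j$. Then $(\partial_s-\Delta)g_j$ is $O(1/j)$ in $L^1(0,T;L^2(D))$. The energy estimate for $p_j-g_j$ gives
\[
\limsup_{j\to\infty}\big\|\nabla p_j-e^{-j^2s}\nabla\psi_j\big\|_{L^2((0,T)\times D)}\le C\|1-\varphi\|_{L^2(D)},
\]
with $C$ independent of $\varphi$. The right side can be made arbitrarily small. Therefore
\[
2\int_0^T|\nabla p_j|^2ds-\cos^2(jx_1)\to0\quad\text{in }L^1(D),
\]
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
For $n\ge1$, let $P_n$ be the set of triples $\pi=(y_0,\mu,\theta)$ with $\|y_0\|\le n$, $0\le\mu\le n$ and $\theta\in L^\infty(D;[0,1])$. With the weak topology for $y_0$ and the weak$^*$ topology for $\theta$, it is compact and metrizable. By Lemma~\ref{lem:Lambda} and the compactness of $S(T)$, the map
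\[
\Xi(y_1,\pi)=(I+\mu\Lambda_\theta)^{-1}\big(\cE_0S(T)y_0-y_1\big)
\]
is continuous from $Y\times P_n$ to $X$. Define
\[
Y_n=\big\{y_1\in Y\ \big|\ |\{Q(\Xi(y_1,\pi))=0\}|\ge1/n\ \text{ for some }\pi\in P_n\big\}.
\]
The map $f\mapsto|\{f=0\}|$ is upper semicontinuous on $L^1(D)$, so $Y_n$ is closed.

Suppose that $Y_n$ has an interior point $y_1$. Then there is $r>0$ such that $y_1-r\psi_j\in Y_n$ for all $j$. Let $\pi_j=(y_{0,j},\mu_j,\theta_j)$ be corresponding parameters, and pass to a subsequence with $\pi_j\to\pi$. Put $\eta_j=\Xi(y_1-r\psi_j,\pi_j)$ and $\eta=\Xi(y_1,\pi)$. Since
\[
\|(I+\mu_j\Lambda_{\theta_j})^{-1}\psi_j-\psi_j\|\le n\|\Lambda_{\theta_j}\psi_j\|\le\frac{nM}T\int_0^T\|S(s)\psi_j\|\,ds\to0,
\]
we have $\eta_j-\eta-r\psi_j\to0$ in $X$. By Lemma~\ref{lem:osc}, $Q(\eta_j)(x)-q(x,jx_1)\to0$ in $L^1(D)$, where
\[
q(x,\tau)=Q(\eta)(x)-2r\,\E\eta(x)\sin\tau+r^2\cos2\tau .
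\]
Let $\phi_m(t)=\max(1-m|t|,0)$. Then
\[
\frac1n\le\lim_{j\to\infty}\int_D\phi_m(Q(\eta_j))\,dx=\frac1{2\pi}\int_D\int_0^{2\pi}\phi_m(q(x,\tau))\,d\tau\,dx .
\]
The equality is the usual averaging of periodic functions when $Q(\eta)$ and $\E\eta$ are simple functions. The general case follows by $L^1$ approximation, because $\phi_m$ is Lipschitz. For each $x$, the function $q(x,\cdot)$ is a polynomial of degree two in $\sin\tau$, so it has finitely many zeros in $[0,2\pi]$. The right side therefore tends to $0$ as $m\to\infty$, which is a contradiction.

By Baire's theorem, $Y_*=Y\setminus\bigcup_nY_n$ is a dense $G_\delta$ set. Let $y_1\in Y_*$, let $y_0,\alpha,\e$ be arbitrary, and let $\theta$ be an optimal density. Then $\xi=\Xi(y_1,(y_0,\lambda,\theta))$, and $(y_0,\lambda,\theta)\in P_n$ for all large $n$. Hence $Q(\xi)\ne0$ a.e. Lemmas~\ref{lem:Q} and \ref{lem:opt}(2) complete the proof.
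\end{proof}

From now on $y_1=0$, so that $b=\cE_0S(T)y_0$. We compare $H$ with
\begin{equation}\label{eq:Hb}
H_b=\frac1T\int_0^T\la R_s\cE_0,\cE_0\ra\,\big(S(T+s)y_0\big)^2\,ds,\qquad\text{where }1\le\la R_s\cE_0,\cE_0\ra\le M^2 .
\end{equation}
Write $\|\cdot\|_\infty$ for the norm of $L^\infty(D;K)$, and $d_D(x)=\operatorname{dist}(x,\partial D)$. Note that $\|b\|_\infty<\infty$.

\begin{lemma}\label{lem:C1}
If $\lambda M\le1/2$, then $H\in C^1(D)$ and
\[
|H-H_b|\le CM^2\lambda\|b\|_\infty^2,\qquad
|\nabla(H-H_b)|\le CM^2\lambda\|b\|_\infty^2\big(T^{-1/2}+d_D^{-1}\big)\quad\text{in }D,
\]
where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
The operator $\Lambda_\theta$ has norm at most $M$ on $L^\infty(D;K)$. The Neumann series for \eqref{eq:state} gives $\|\xi\|_\infty\le2\|b\|_\infty$ and $\|\xi-b\|_\infty\le2M\lambda\|b\|_\infty$. We have
\[
H-H_b=\frac1T\int_0^T\la R_sS(s)(\xi-b),S(s)(\xi+b)\ra\,ds .
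\]
Now use $|S(s)f|\le\|f\|_\infty$ and $|\nabla S(s)f|\le C(s^{-1/2}+d_D^{-1})\|f\|_\infty$, which follows from \eqref{eq:interior}. These bounds also justify differentiation under the integral and give $H\in C^1(D)$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $H^0\in C(\overline D)\cap C^1(D)$ vanish on $\partial D$. Suppose that $c_0>0$ satisfies $|\{H^0>c_0\}|=\alpha|D|$ and that $\nabla H^0\ne0$ on $\{H^0=c_0\}$. Then there are $\sigma>0$ and a compact set $V\subset D$, depending only on $H^0$ and $c_0$, with the following property. If the switching function of an optimal density belongs to $C^1(D)$ and satisfies
\[
\sup_D|H-H^0|\le\sigma,\qquad\sup_V|\nabla(H-H^0)|\le\sigma,
\]
then \eqref{eq:P} is well posed, and $G^*\Subset D$ is open with $C^1$ boundary.
\end{lemma}

\begin{proof}
Choose $\sigma\in(0,c_0/3)$ so that $|\nabla H^0|\ge2\sigma$ on $V=\{|H^0-c_0|\le2\sigma\}$. Since $D$ is connected, $t\mapsto|\{H^0>t\}|$ is strictly decreasing on $[0,\max H^0]$. Together with \eqref{eq:level}, this gives $|c-c_0|\le\sigma$. Hence $\{H=c\}\subset V$ and $\nabla H\ne0$ there. So $\{H=c\}$ is a compact $C^1$ hypersurface and has measure zero. Also $\{H>c\}\subset\{H^0\ge c_0/3\}$. Now apply Lemma~\ref{lem:opt}(2).
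\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anyT}]
Formula \eqref{eq:Hb} involves $S(t)y_0$ only for $t\in[T,2T]$. These functions are analytic in $D$, with local analytic bounds that are uniform in $t$. So $H_b$ is real analytic in $D$. It is continuous on $\overline D$, vanishes on $\partial D$, and is not identically zero. Its level sets are therefore null, and $t\mapsto|\{H_b>t\}|/|D|$ is a decreasing bijection from $(0,\max H_b)$ onto $(0,1)$. Let $\mathcal N$ be the image of the critical values of $H_b$ under this bijection.

A real analytic function takes only finitely many values at its critical points in a given compact set \cite{SS}. Applied to the compact sets $\{H_b\ge t\}$, $t>0$, this shows that $\mathcal N\cap(0,\alpha_0]$ is finite for $\alpha_0<1$.

For $\alpha\notin\mathcal N$, use Lemma~\ref{lem:stable} with $H^0=H_b$. By \eqref{eq:lambda}, $\lambda\to0$ as $\e\to\e_0$. Lemma~\ref{lem:C1} then gives the required bounds on $H-H^0$.
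\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(1)]
Take $H^0=y_0^2$ and $c_0=\ell^2$ in Lemma~\ref{lem:stable}. The resulting $\sigma$ and $V$ do not depend on $T$ or $a$. As $t\to0$, we have $S(t)y_0\to y_0$ uniformly on $D$. The convergence also holds in $C^1$ near $V$: compare $S(t)y_0$ with $\Gamma_t*(\varphi y_0)$, for a cutoff $\varphi$ equal to $1$ near $V$, and use \eqref{eq:interior}. By \eqref{eq:Hb}, for small $T$,
\[
\sup_D|H_b-H^0|+\sup_V|\nabla(H_b-H^0)|\le\sigma/2 .
\]
Moreover, $\|b\|_\infty\le\sqrt M\|y_0\|_\infty$ and $\e_0\to\|y_0\|^2$ as $T\to0$. If $\delta\le\kappa_0\sqrt T\le1/2$, then \eqref{eq:lambda} gives $\lambda\le C\kappa_0\sqrt T$. Lemma~\ref{lem:C1} yields
\[
\sup_D|H-H_b|+\sup_V|\nabla(H-H_b)|\le C\kappa_0 .
\]
It remains to choose $\kappa_0$ with $C\kappa_0\le\sigma/2$.
\end{proof}

\section{Nonexistence of a classical optimal location}\label{sec:5}

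By \eqref{eq:nogap}, Theorem~\ref{thm:sharp}(2) follows from a more precise statement.

\begin{theorem}\label{thm:ball}
Under the assumptions of Theorem~\ref{thm:sharp}(2), there are $\kappa_1,T_1>0$ with the following property. If $T\le T_1$ and \eqref{eq:range} holds, then every optimal density satisfies
\[
\alpha/4\le\theta\le3\alpha/4
\]
almost everywhere on some ball of radius $\alpha\sqrt T/16$ contained in $D$.
\end{theorem}

We need two lemmas. The first is a local vanishing criterion in the spirit of \cite{B}. We write $B_r=B_r(0)$.

\begin{lemma}\label{lem:core}
For every $\gamma>0$ there is $\tau=\tau(d,\gamma)>0$ with the following property. If a real function $U$ on $B_r$ satisfies $\Delta^2U\in L^\infty(B_r)$ and
\[
|\Delta^2U|\le1,\qquad U\Delta^2U\le-\gamma|U|,\qquad|U|\le\tau r^4\qquad\text{a.e.},
\]
then $U=0$ on $B_{r/2}$.
\end{lemma}

\begin{proof}
First let $U$ satisfy the first two inequalities on $B_1$, with $m=\sup_{B_1}|U|\le1$. By interior elliptic regularity, $U\in W^{4,q}_{\rm loc}$ for all $q<\infty$, and $|\nabla U|\le C$ on $B_{3/4}$. For $\varphi\in C_c^\infty(B_1;[0,1])$,
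\[
\int\varphi^4U\Delta^2U=\int\Delta U\,\Delta(\varphi^4U)\ge\frac12\int\varphi^4(\Delta U)^2-C_\varphi\int\varphi^2|\nabla U|^2-C_\varphi\int_{\operatorname{supp}\varphi}U^2 .
\]
Also $\int\varphi^2|\nabla U|^2=-\int\varphi^2U\Delta U+\frac12\int U^2\Delta(\varphi^2)$. Young's inequality gives
\[
\gamma\int\varphi^4|U|\le C_\varphi\int_{\operatorname{supp}\varphi}U^2\le C_\varphi\,m\int_{\operatorname{supp}\varphi}|U| .
\]
Apply this $2d+1$ times, on nested balls between $B_{3/4}$ and $B_1$. Together with the gradient bound, we obtain
\[
\Big(\sup_{B_{1/2}}|U|\Big)^{d+1}\le C\int_{B_{3/4}}|U|\le Cm^{2d+2}.
\]
So there is $m_0=m_0(d,\gamma)\in(0,1]$ such that $m\le m_0$ implies $\sup_{B_{1/2}}|U|\le m/16$. In that case $16U(\cdot/2)$ satisfies the same assumptions, and iteration gives $U(0)=0$.

In general, take $\tau=m_0/16$ and apply this to $(2/r)^4U(x+\frac r2\,\cdot)$ for each $x\in B_{r/2}$.
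\end{proof}

The second lemma compares an optimal density with its own heat flow. Testing against a regularized competitor is a familiar device for variational inequalities \cite{BS}.

\begin{lemma}\label{lem:mono}
Let $y_1=0$ and $y_0\in\mathcal D(A)$. Let $\theta$ be an optimal density, and put $v=\Lambda_\theta\xi$. Then $v,\xi\in H^1_0(D;K)$, and
\[
\|\nabla\xi\|\le\|\nabla b\|,\qquad\lambda\|\nabla v\|^2\le M\|b\|\,\|Ab\| .
\]
\end{lemma}

\begin{proof}
Since $\|\nabla S(s)f\|\le s^{-1/2}\|f\|$, both $v$ and $\xi=b-\lambda v$ belong to $H^1_0(D;K)$. Put $p(s)=S(s)\xi$ and $q_s=\la R_sp(s),p(s)\ra$. As $R_s\ge0$,
\[
2\la R_sp(s,x),p(s,x')\ra\le q_s(x)+q_s(x').
\]
Integrate in $x'$ against the kernel of $S(\sigma)$, which has mass at most one. This gives
\[
2\la R_sp(s),p(s)-S(\sigma)p(s)\ra\ge q_s-S(\sigma)q_s.
\]
Now multiply by $\theta$, integrate in $x$ and average in $s$:
\[
2\big(v,\xi-S(\sigma)\xi\big)\ge\int_D\big(\theta-S(\sigma)\theta\big)H\ge c\int_D\big(\theta-S(\sigma)\theta\big)\ge0 .
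\]
The second inequality uses \eqref{eq:bathtub} and $0\le S(\sigma)\theta\le1$. Dividing by $\sigma$ and letting $\sigma\to0$, we obtain $(\nabla v,\nabla\xi)\ge0$. Since $b=\xi+\lambda v$, it follows that
\[
\|\nabla\xi\|^2\le(\nabla b,\nabla\xi),\qquad\lambda\|\nabla v\|^2\le(\nabla v,\nabla b)=-(v,Ab).
\]
Finally, $\|v\|\le M\|b\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Suppose that the theorem fails. Then there is a sequence of data $(T,a,\e)$, with optimal densities $\theta$ that violate the conclusion, such that
\[
T\to0,\qquad|a(t)|\le\bar a,\qquad\e\ge\e_1,\qquad\delta/\sqrt T\to\infty .
\]
We omit the index of the sequence, pass to subsequences freely, and discard finitely many terms when needed. All limits and $o(\cdot)$ symbols refer to this sequence, and constants do not depend on the index. Put $h=\sqrt T$. We may assume $h\le1$ and $M\le2$. By \eqref{eq:lambda},
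\begin{equation}\label{eq:regime}
\lambda\le C,\qquad h/\lambda\to0 .
\end{equation}
We keep the notation $v=\Lambda_\theta\xi$ and $p(s)=S(s)\xi$, and extend functions on $D$ by zero.

\medskip\noindent\emph{Step 1. Global estimates.}
Lemma~\ref{lem:mono} gives
\begin{equation}\label{eq:global}
\|\xi\|+\|\nabla\xi\|\le C,\qquad\|\nabla v\|^2\le C/\lambda .
\end{equation}
We have $|\cE_0-1|^2\le M-1\le Ch^2$. With \eqref{eq:R}, this gives the first of the estimates
\begin{equation}\label{eq:det}
\sup_s|R_s1-1|\le Ch,\qquad\|\xi-\E\xi\|\le Ch .
\end{equation}
For the second, define $\Lambda^0_\theta$ as $\Lambda_\theta$ with $R_s$ replaced by $I$. The function $\xi^0=(I+\lambda\Lambda_\theta^0)^{-1}S(T)y_0$ is deterministic, and
\[
(I+\lambda\Lambda_\theta)(\xi-\xi^0)=(\cE_0-1)S(T)y_0-\lambda(\Lambda_\theta-\Lambda^0_\theta)\xi^0
\]
has norm at most $Ch$. Hence $\|\xi-\E\xi\|\le\|\xi-\xi^0\|\le Ch$.

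Next we bound the level $c$ from below. By \eqref{eq:global}, we may assume that $\E\xi\to f$ in $L^2(D)$, that $\lambda\to\lambda_\infty$, and that $\theta\to\theta_\infty$ weakly$^*$. By \eqref{eq:det},
\[
\sup_{s\le T}\big(\|p(s)-f\|+\|R_sp(s)-f\|\big)\to0 .
\]
So $H\to f^2$ in $L^1(D)$. Testing \eqref{eq:state} against deterministic functions gives $(1+\lambda_\infty\theta_\infty)f=y_0$. Thus $|\{f^2>2c_1\}|>\alpha|D|$ for some $c_1>0$, and eventually $|\{H>c_1\}|>\alpha|D|$. By \eqref{eq:level},
\begin{equation}\label{eq:clow}
c\ge c_1>0 .
\end{equation}

\medskip\noindent\emph{Step 2. Choice of a point.}
Let $\Psi=\Gamma_T*\theta$. This function is continuous, takes values in $[0,1]$, and tends to zero at infinity. Since $\int_D\Psi=\int\theta\,(\Gamma_T*\chi_D)\to\alpha|D|$, the open set $D\cap\{\Psi>\alpha/2\}$ has measure at least $\alpha|D|/4$. Write $x=(x',x_d)$, and let $\Sigma\subset\R^{d-1}$ be the projection of this set. The measure of $\Sigma$ is at least $\alpha|D|/(4\operatorname{diam}D)$. Above each $x'\in\Sigma$ there is a point where $\Psi=\alpha/2$. If $d=1$, we read $\R^0$ as a single point of mass one.

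Let $\omega_h(x)=h^{-d}e^{-|x|/h}$. For $0\le F\in L^1(\R^d)$ put
\[
\cI(F)=\int_{\R^{d-1}}\sup_{x_d}\,(\omega_h*F)(x',x_d)\,dx' .
\]
This functional is monotone and subadditive, and $\cI(F)\le\|\partial_d(\omega_h*F)\|_{L^1}$. Putting the derivative on $\omega_h$ or on $F$, we find
\[
\cI(F)\le Ch^{-1}\|F\|_{L^1},\qquad\cI(\chi_Dg^2)\le C\|g\|_{H^1(D)}^2 .
\]
For the second inequality we first extend $g$ to an element of $H^1(\R^d)$.

The functions $y_0$, $|\xi|$, $|\nabla y_0|$ and $|\nabla b|$ are bounded in $H^1(D)$, so the second inequality applies to them. The first, with \eqref{eq:regime}--\eqref{eq:det}, gives
\[
\cI(|\nabla\xi|^2)\le2\cI(|\nabla b|^2)+2\lambda^2\cI(|\nabla v|^2)\le C\lambda/h,\qquad\cI(|\xi-\E\xi|^2)\le Ch .
\]
Consequently $\cI(F)\le C$ for
\[
F=y_0^2+|\xi|^2+|\nabla y_0|^2+\frac h\lambda|\nabla\xi|^2+\frac1h|\xi-\E\xi|^2 .
\]
By Chebyshev's inequality on $\Sigma$, there is $x_0\in\R^d$ with
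\begin{equation}\label{eq:point}
\Psi(x_0)=\alpha/2,\qquad(\omega_h*F)(x_0)\le C .
\end{equation}

\medskip\noindent\emph{Step 3. Rescaling.}
Replace each function $g(x)$ by $g(x_0+hx)$, the domain $D$ by $(D-x_0)/h$, and $R_s$ by $R_{Ts}$. We keep the same letters, and $S$ now denotes the Dirichlet heat semigroup of the rescaled domain. Then $p(s)=S(s)\xi$ for $0\le s\le1$, and
\begin{equation}\label{eq:scaled}
\xi=b-\lambda v,\quad b=\cE_0S(1)y_0,\quad v=\int_0^1S(s)[\theta R_sp(s)]\,ds,\quad H=\int_0^1\la R_sp(s),p(s)\ra\,ds .
\end{equation}
Also $\Psi=\Gamma_1*\theta$ and $\Psi(0)=\alpha/2$. From \eqref{eq:point} we get
\[
\int e^{-|x|}\big(y_0^2+|\xi|^2\big)\le C,\qquad\int e^{-|x|}|\xi-\E\xi|^2\to0,
\]
and, because $h/\lambda\to0$,
\begin{equation}\label{eq:flat}
\int e^{-|x|}\big(|\nabla y_0|^2+|\nabla\xi|^2\big)\le C(h^2+h\lambda)=o(\lambda^2).
\end{equation}

Write $[g]_q=\|e^{-|x|}g\|_{L^q(\R^d;K)}$. Let $\bar\xi\in K$ and $\bar y\in\R$ be the means of $\xi$ and $y_0$ over $B_1$. Both are bounded. If $\bar g$ is the mean of $g$ over $B_1$, Poincar\'e's inequality gives $\int_{B_j}|g-\bar g|^2\le Cj^{d+2}\int_{B_j}|\nabla g|^2$ for $j\ge1$. Multiply by $e^{-2j}$, sum over $j$ and use \eqref{eq:flat}. This proves the first part of
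\begin{equation}\label{eq:mean}
[\xi-\bar\xi]_2+[y_0-\bar y]_2=o(\lambda),\qquad\sup_s|(R_s-I)\bar\xi|\to0 .
\end{equation}
The second part follows from $|\bar\xi-\E\bar\xi|\to0$ and \eqref{eq:det}.

Young's inequality holds in the weighted form
\[
[\Phi*g]_{q'}\le\|e^{|x|}\Phi\|_{L^m}\,[g]_q,\qquad\frac1q-\frac1{q'}=1-\frac1m .
\]
In particular, the operators $S(s)$, $s\le1$, are uniformly bounded for each $[\,\cdot\,]_q$. By \eqref{eq:scaled},
\[
|\xi|\le C\,\Gamma_1*|y_0|+C\,\Phi*|\xi|,\qquad\Phi=\int_0^1\Gamma_{2s}\,ds .
\]
The first term is bounded in $[\,\cdot\,]_q$ for all $q\in[2,\infty]$. If $1-1/m=1/(2d)$, then $\|e^{|x|}\Gamma_{2s}\|_{L^m}\le Cs^{-1/4}$, so $e^{|x|}\Phi\in L^m$. Starting from $q=2$ and applying Young's inequality $d$ times, we conclude that
\begin{equation}\label{eq:sup}
[\xi]_\infty\le C .
\end{equation}

\medskip\noindent\emph{Step 4. The boundary is negligible.}
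Fix $L\ge3$ with $\int_{|x|>L}\Gamma_1\le\alpha/4$. Since $\Psi(0)=\alpha/2$ and $\Gamma_1\le1$,
\begin{equation}\label{eq:both}
\int_{B_L}\theta\ge\alpha/4,\qquad\int_{B_L}(1-\theta)\ge\alpha/4 .
\end{equation}
By \eqref{eq:bathtub} and \eqref{eq:clow}, we have $c_1\alpha/4\le\int_{B_L}\theta H\le C[\xi]_2^2$. With \eqref{eq:mean}, this shows that
\begin{equation}\label{eq:nondeg}
1/C\le|\bar\xi|\le C .
\end{equation}
As $\xi=0$ outside $D$, we have $|\bar\xi|\chi_{D^c}\le|\xi-\bar\xi|$. Hence $[\chi_{D^c}]_2=o(\lambda)$.

The original domain is of class $C^2$, so $|B_1(x)\setminus D|\ge1/C$ for all $x\notin D$. It follows first that $B_{L+3}\subset D$ eventually. It also follows that $\Gamma_{1+s}*\chi_{D^c}\ge1/C$ on $D^c$ for $0\le s\le1$. By the maximum principle,
\begin{equation}\label{eq:bdry}
0\le1-S(s)\chi_D\le C\,\Gamma_{1+s}*\chi_{D^c}\qquad\text{on }\R^d,\quad0\le s\le1 .
\end{equation}
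Now write $p(s)-\bar\xi=S(s)[\chi_D(\xi-\bar\xi)]-(1-S(s)\chi_D)\bar\xi$, and similarly for $y_0$. From \eqref{eq:mean} and \eqref{eq:bdry} we obtain
\begin{equation}\label{eq:pflat}
\sup_{s\le1}\big([p(s)-\bar\xi]_2+[S(s)y_0-\bar y]_2\big)=o(\lambda).
\end{equation}

\medskip\noindent\emph{Step 5. Local derivative estimates.}
By \eqref{eq:interior} and \eqref{eq:pflat}, $|\nabla b|+|\nabla^2b|=o(\lambda)$ uniformly on $B_{L+2}$. Again by \eqref{eq:interior},
\begin{equation}\label{eq:smooth}
|\nabla^lS(s)g|\le Cs^{-l/2}[g]_\infty\qquad\text{on }B_{L+2},\quad0<s\le1,\quad l=0,1,2 .
\end{equation}
By \eqref{eq:sup} and interpolation, the integrand defining $v$ in \eqref{eq:scaled} has norm at most $Cs^{-7/8}$ in $C^{1,3/4}(B_{L+2})$. Thus $\lambda^{-1}\nabla\xi=\lambda^{-1}\nabla b-\nabla v$ is bounded in $C^{0,3/4}(B_{L+2})$. It tends to zero in $L^2(B_{L+2})$ by \eqref{eq:flat}. Interpolating once more,
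\begin{equation}\label{eq:holder}
\|\xi-\bar\xi\|_{C^{1,1/2}(B_{L+2})}=o(\lambda).
\end{equation}
Choose $\varphi\in C_c^\infty(B_{L+2})$ equal to $1$ on $B_{L+1}$. The difference
\[
p(s)-\bar\xi-\Gamma_s*[\varphi(\xi-\bar\xi)]
\]
solves the heat equation in $B_{L+1}$ with zero initial value. By \eqref{eq:pflat} and \eqref{eq:interior}, it is $o(\lambda)$ on $[0,1]\times B_L$, and so is each of its spatial derivatives. The convolution is estimated directly from \eqref{eq:holder}. Therefore, uniformly on $(0,1]\times B_L$,
\begin{equation}\label{eq:p}
|p-\bar\xi|+|\nabla p|=o(\lambda),\qquad|\nabla^lp|=o(\lambda)\,s^{3/4-l/2}\quad(l=2,3,4).
\end{equation}
In particular, $|\nabla H|=o(\lambda)$ on $B_L$. By \eqref{eq:both} and \eqref{eq:bathtub}, $H\ge c$ at some point of $B_L$ and $H\le c$ at some point of $B_L$. Hence
\begin{equation}\label{eq:Hflat}
\sup_{B_L}|H-c|=o(\lambda).
\end{equation}

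We also need two bounds on $\rho(s)=R_sp(s)-\xi$:
\begin{equation}\label{eq:rho}
\sup_{s\le1}\Big([\rho(s)]_2+\sup_{B_2}|\rho(s)|\Big)\to0,\qquad\sup_{B_2}|\rho(s)|\le Cs^{3/4}.
\end{equation}
The first follows from $\rho=R_s(p-\bar\xi)+(R_s-I)\bar\xi-(\xi-\bar\xi)$, together with \eqref{eq:mean}, \eqref{eq:pflat}, \eqref{eq:holder} and \eqref{eq:p}. For the second, write $\rho=R_s(p-\xi)+(R_s-I)\xi$. On $B_2$ we have $|p(s)-\xi|\le\int_0^s|\Delta p|\le Cs^{3/4}$, and
\[
(R_s-I)\xi=(R_s-I)b-\lambda\int_0^1(R_s-I)R_r\big[S(r)\theta S(r)\xi\big]\,dr .
\]
Both $b$ and the expression in brackets are bounded on $B_2$. By \eqref{eq:R}, the first term and the integral over $r\ge s$ are $O(s)$. The integral over $r<s$ is $O(s)$ because its integrand is bounded. This proves \eqref{eq:rho}.

\medskip\noindent\emph{Step 6. A fourth order equation for $H$.}
Substituting $R_sp=\xi+\rho$ in the formula for $v$ gives
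\[
\Delta v=S(1)[\theta\xi]-\theta\xi+\int_0^1\Delta S(s)[\theta\rho(s)]\,ds .
\]
Split $\rho$ into its parts on $B_2$ and outside $B_2$. Use \eqref{eq:smooth} for the first part, and \eqref{eq:interior} with zero initial value for the second. On $B_1$ this gives
\[
|\Delta S(s)[\theta\rho(s)]|\le Cs^{-1}\sup_{B_2}|\rho(s)|+C[\rho(s)]_2 .
\]
By \eqref{eq:rho} and dominated convergence, the integral converges absolutely and tends to zero uniformly on $B_1$. Next, $0\le\Psi-S(1)\theta\le1-S(1)\chi_D$. So \eqref{eq:mean} and \eqref{eq:bdry} give $S(1)[\theta\xi]-\Psi\bar\xi\to0$ uniformly on $B_1$. Since $\Delta\xi=\Delta b-\lambda\Delta v$, we arrive at
\begin{equation}\label{eq:lapxi}
\Delta\xi=\lambda(\theta-\Psi)\bar\xi+o(\lambda)\qquad\text{in }L^\infty(B_1;K).
\end{equation}

By Leibniz's rule and the symmetry of $R_s$,
\[
\big|\Delta^2\la R_sp,p\ra-2\la\xi,\Delta^2p\ra\big|\le C\big(|\rho||\nabla^4p|+|\nabla p||\nabla^3p|+|\nabla^2p|^2\big).
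\]
On $B_1$ the right side is $o(\lambda)s^{-3/4}$, by \eqref{eq:p}, \eqref{eq:rho} and $\lambda\le C$. Also $\Delta^2p=\partial_s\Delta p$ and $|\Delta p(1)|=o(\lambda)$. Hence, uniformly on $B_1$ and in $\sigma\in(0,1)$,
\[
\Delta^2\int_\sigma^1\la R_sp,p\ra\,ds=-2\la\xi,\Delta p(\sigma)\ra+o(\lambda).
\]
Let $\sigma\to0$ for a fixed term of the sequence. The left side tends to $\Delta^2H$ in distributions. Since $\nabla p(\sigma)\to\nabla\xi$ in $L^2$ and $\xi\in C^1(B_1;K)$, an integration by parts shows that $\la\xi,\Delta p(\sigma)\ra\to\la\xi,\Delta\xi\ra$ in distributions. With \eqref{eq:holder} and \eqref{eq:lapxi}, we obtain
\begin{equation}\label{eq:bilap}
\Delta^2H=2\lambda|\bar\xi|^2(\Psi-\theta)+o(\lambda)\qquad\text{in }L^\infty(B_1).
\end{equation}

\medskip\noindent\emph{Step 7. Conclusion.}
Put $U=(H-c)/(2\lambda|\bar\xi|^2)$. By \eqref{eq:nondeg}, \eqref{eq:Hflat} and \eqref{eq:bilap}, $U\to0$ uniformly on $B_1$, and
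\[
\Delta^2U=\widetilde\Psi-\theta,\qquad\text{where }\|\widetilde\Psi-\Psi\|_{L^\infty(B_1)}\to0 .
\]
We have $\Psi(0)=\alpha/2$ and $|\nabla\Psi|\le\|\partial_1\Gamma_1\|_{L^1}<1$. So eventually $\alpha/4\le\widetilde\Psi\le3\alpha/4$ a.e. on $B_{\alpha/8}$. By \eqref{eq:bathtub}, $\theta=1$ where $U>0$ and $\theta=0$ where $U<0$. Therefore
\[
|\Delta^2U|\le1,\qquad U\Delta^2U\le-\frac\alpha4|U|\qquad\text{a.e. on }B_{\alpha/8}.
\]
Lemma~\ref{lem:core} shows that eventually $U=0$ on $B_{\alpha/16}$. Then $\theta=\widetilde\Psi\in[\alpha/4,3\alpha/4]$ a.e. on this ball. In the original variables, the ball lies in $D$ and has radius $\alpha\sqrt T/16$. This contradicts the choice of the sequence, and proves Theorems~\ref{thm:ball} and \ref{thm:sharp}(2).
\end{proof}

\begin{thebibliography}{99}

\bibitem{APR} L.~Ambrosio, A.~C. Ponce, and R.~Rodiac. Critical weak-$L^p$ differentiability of singular integrals. \emph{Rev. Mat. Iberoam.}, 36, 2020. arXiv:1810.03924.

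\bibitem{AW} B.~Azmi and D.~Wachsmuth. Optimal actuator support design for infinite-horizon linear-quadratic parabolic control problems. arXiv:2611.12553, 2026.

\bibitem{B} F.~Bernis. Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$. \emph{Comm. Partial Differential Equations}, 9(3):271--312, 1984.

\bibitem{BS} H.~Brezis and G.~Stampacchia. Sur la r\'egularit\'e de la solution d'in\'equations elliptiques. \emph{Bull. Soc. Math. France}, 96:153--180, 1968.

\bibitem{FPZ} C.~Fabre, J.-P. Puel, and E.~Zuazua. Approximate controllability of the semilinear heat equation. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 125:31--61, 1995.

\bibitem{GXY} B.-Z. Guo, Y.~Xu, and D.-H. Yang. Optimal actuator location of minimum norm controls for heat equation with general controlled domain. \emph{J. Differential Equations}, 261, 2016. arXiv:1501.05448.

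\bibitem{HP} Y.~Hu and S.~Peng. Adapted solution of a backward semilinear stochastic evolution equation. \emph{Stochastic Anal. Appl.}, 9:445--459, 1991.

\bibitem{KKS} D.~Kalise, K.~Kunisch, and K.~Sturm. Optimal actuator design based on shape calculus. \emph{Math. Models Methods Appl. Sci.}, 28, 2018. arXiv:1711.01183.

\bibitem{LZ} Q.~L\"u and X.~Zhang. \emph{Mathematical Control Theory for Stochastic Partial Differential Equations}. Springer, 2021.

\bibitem{MN} I.~Mazari-Fouquer and G.~Nadin. Localising optimality conditions for the linear optimal control of semilinear equations via concentration results for oscillating solutions of linear parabolic equations. arXiv:2205.11847, 2022.

\bibitem{MP} A.~M\"unch and F.~Periago. Optimal distribution of the internal null control for the one-dimensional heat equation. \emph{J. Differential Equations}, 250:95--111, 2011.

\bibitem{PTZ15} Y.~Privat, E.~Tr\'elat, and E.~Zuazua. Optimal shape and location of sensors for parabolic equations with random initial data. \emph{Arch. Ration. Mech. Anal.}, 216:921--981, 2015.

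\bibitem{PTZ17} Y.~Privat, E.~Tr\'elat, and E.~Zuazua. Actuator design for parabolic distributed parameter systems with the moment method. \emph{SIAM J. Control Optim.}, 55, 2017. arXiv:1701.02191.

\bibitem{SS} J.~Sou\v{c}ek and V.~Sou\v{c}ek. Morse--Sard theorem for real-analytic functions. \emph{Comment. Math. Univ. Carolinae}, 13(1):45--51, 1972.

\bibitem{YZ16} D.~Yang and J.~Zhong. Observability inequality of backward stochastic heat equations for measurable sets and its applications. \emph{SIAM J. Control Optim.}, 54, 2016. arXiv:1604.03672.

\bibitem{YZ} D.~Yang and J.~Zhong. Optimal actuator location of the minimum norm controls for stochastic heat equations. arXiv:1710.06079, 2017.

\end{thebibliography}

\end{document}
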